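# The Breakdown Point of Node Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a perfect bicluster accompanied by stray rows and columns with arbitrary entries, ε and η times as numerous as its own. We determine when the node deletion algorithms of Cheng and Church (2000) can be made to lose it. Let Λ be the logarithm of the ratio of the initial score to the threshold δ. For large matrices and ε, η → 0, single node deletion breaks down at Λ ∼ ln(ε/η)/(ε − η). Multiple node deletion with a fixed parameter α > 1 breaks down much earlier, at Λ ∼ ln(1/ε) ln(1/η)/ln(α/(α − 1)). Node addition need not repair either failure. If the node to be deleted is instead drawn at random in proportion to its score, then Λ plays no role. With high probability, most of the output then lies in any perfect bicluster that covers a fixed fraction, above one half, of the cells. One half is best possible.

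**Keywords:** biclustering, mean squared residue, greedy algorithm, breakdown point

## Introduction

Cheng and Church (2000) search for a bicluster by starting from the whole expression matrix and deleting ill-fitting rows and columns until the mean squared residue is at most δ. Their analysis shows that the score goes down. It does not say which rows and columns are left.

Since the general problem is NP-hard, the natural place to ask for a guarantee is the easiest case. Suppose that one bicluster fills nearly the whole matrix, and only a few genes and conditions are corrupted. Must node deletion find it?

The difficulty is that a corrupted column makes sound rows look bad, and a corrupted row makes sound columns look bad. The score of a row is an average over the columns still present. So the loss of sound columns strengthens the corrupted columns, which drive out more sound rows, which in turn strengthens the corrupted rows. We show that this feedback can consume the whole bicluster. For small proportions of corruption, we find the asymptotically exact threshold at which it does so, for each of the two deletion algorithms. We then show that a change in one step of the algorithm stops the feedback.

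We know of no earlier worst-case guarantee on what these algorithms retain. Sun and Nobel (2013) determined the size of the largest low-residue submatrix of a Gaussian matrix, and Di Iorio, Chiaromonte, and Cremona (2019) studied the bias of the score. Greedy deletion has been analyzed for a clique planted in a random graph (Feige and Ron, 2010; Gheissari, Jagannath, and Xu, 2023). Ames and Vavasis (2011) recover a biclique under adversarial changes by convex programming.

The notion of a breakdown point comes from robust statistics (Donoho and Huber, 1983). It has been studied for the $L_1$ fit of a two-way table (Hubert, 1997), and for singular subspaces under corrupted rows and columns (Han, Kim, and Jung, 2024).

Two of our ideas are borrowed. The logarithmic counting in Lemma 3, and the use of a graded sequence of decoys, follow the analysis of greedy covering (Johnson, 1974; Chvátal, 1979). Deleting at random, so that on average more bad items than good ones are lost, is the idea of Pitt's (1985) vertex cover algorithm. It also underlies filtering in robust mean estimation (Diakonikolas *et al.*, 2016), which reaches breakdown point one half when only rows are corrupted (Zhu, Jiao, and Steinhardt, 2022). What is new here is the treatment of both dimensions at once, with the weights and the fitted means changing at every step.

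## Methods

Let $A=(a_{ij})$ be an $n\times m$ real matrix with row set $X$ and column set $Y$. A *line* is a row or a column. The residue matrix $R$ of a submatrix $(I,J)$ has the entries $a_{ij}-a_{iJ}-a_{Ij}+a_{IJ}$, where the last three terms are the row, column, and overall means in the submatrix. Every line of $R$ sums to zero.

The score $H(I,J)$ is the mean square of $R$, and $d(i)$ and $d(j)$ are the mean squares of its row $i$ and column $j$. We put $S(I,J)=|I||J|H(I,J)$. This is the least squared error of a fit by row and column effects, so it never increases when lines are deleted.

We use the following algorithms of Cheng and Church, with their numbering.

- **Algorithm 1 (Single Node Deletion).** While $H>\delta$, delete a line with the largest $d$.
- **Algorithm 2 (Multiple Node Deletion).** While $H>\delta$, perform a row step and then a column step. Each step recomputes the residues and deletes all lines of its kind with $d>\alpha H$. If neither step deletes anything, switch to Algorithm 1.
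- **Algorithm 3 (Node Addition).** Repeatedly add the lines, and the inverted rows, whose mean squared residue against the current submatrix is at most $H$.

**Definition 1.** Fix a submatrix $(I^*,J^*)$ with $g_0$ rows and $h_0$ columns, the *planted bicluster*. It is *perfect* if $S^*=S(I^*,J^*)$ is zero. The other $r=n-g_0$ rows and $c=m-h_0$ columns are *stray*. Except in Theorem 6, we assume $r,c\ge1$ and $\delta>0$, and write

$$\varepsilon=\frac r{g_0},\quad \eta=\frac c{h_0},\quad \omega=\max(\varepsilon,\eta),\quad u=\ln\frac1\varepsilon,\quad v=\ln\frac1\eta .$$

We let $\Lambda\ge0$ be a number with $H(X,Y)\le\delta e^{\Lambda}$. □

The last condition holds in particular when all $a_{ij}^2\le\delta e^\Lambda$. Our guarantees use only the bound on the score, while our counterexamples obey the bound on the entries.

For the current submatrix $(I,J)$ we use the following notation.

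- $g$ and $h$ are its numbers of planted rows and planted columns.
- $a=r/g$ and $b=c/h$. These bound the ratios of stray to planted lines.
- $D_r$ and $D_c$ are the sums of $d$ over its stray rows and its stray columns.
- $\lambda\ge H$ is the largest $d$, called the *level*.
- $P=S(I\cap I^*,J)$ and $Q=S(I,J\cap J^*)$.

**Lemma 1.** If $g,h\ge1$, then

$$P\le S^*+|I||J|\frac{D_c}h,\qquad Q\le S^*+|I||J|\frac{D_r}g, \tag{1}$$

$$H(I,J)\le\frac{S^*}{|I||J|}+\frac{D_r}g+\frac{D_c}h. \tag{2}$$

*Proof.* Take a non-empty $I'\subseteq I$. Let $\xi_j$ be column $j$ of $R$, restricted to $I'$ and then centered. We have $\sum_{j\in J}\xi_j=0$ and $\|\xi_j\|^2\le|I|d(j)$. Hence

$$S(I',J)=\sum_{j\in J}\|\xi_j\|^2=S(I',J\cap J^*)+\frac1h\Big\|\sum_{j\text{ stray}}\xi_j\Big\|^2+\sum_{j\text{ stray}}\|\xi_j\|^2 .$$

There are $|J|-h$ stray columns, so the Cauchy–Schwarz inequality gives

$$S(I',J)\le S(I',J\cap J^*)+|I||J|D_c/h .$$

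Taking $I'=I\cap I^*$ bounds $P$, and transposing bounds $Q$. Taking $I'=I$ and using the bound on $Q$ gives (2). □

## Single Node Deletion

**Lemma 2.** If $a\le1$ and Algorithm 1 deletes a planted row, then $P$ falls by at least $(1-a)^2|J|\lambda$.

*Proof.* Let $\bar R$ be the mean of the planted rows $R_i$ of $R$, so that $P=\sum_{i\in I\cap I^*}\|R_i-\bar R\|^2$. The rows of $R$ sum to zero and have norm at most $\sqrt{|J|\lambda}$. Thus $\|\bar R\|\le a\sqrt{|J|\lambda}$. The deleted row has norm exactly $\sqrt{|J|\lambda}$, so its term is at least $(1-a)^2|J|\lambda$. Recomputing the mean can only lower the remaining sum. □

**Lemma 3.** Let $K,\Delta>0$, and let a non-increasing quantity $U$ start at or below $U_0\ge K\Delta$. The number of steps that lower $U$ by at least $\max(U/K,\Delta)$ and leave it non-negative is at most $K(1+\ln(U_0/(K\Delta)))$.

*Proof.* Each such step lowers $\int_0^U d\xi/\max(\xi/K,\Delta)$ by at least 1, because the integrand is non-increasing. □

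These lemmas suggest that, when the level falls by a factor $e$, at most about a fraction $b$ of the planted rows and a fraction $a$ of the planted columns are lost. With time measured by the fall in $\ln\lambda$, the worst case should then be $a'=b'=ab$. The solution reaches $(a,b)=(\varepsilon+s,\eta+s)$ at time $t(s)$ and blows up at time $T$, where

$$t(s)=\int_0^s\frac{d\xi}{(\varepsilon+\xi)(\eta+\xi)},\qquad T=t(\infty)=\frac{\ln(\varepsilon/\eta)}{\varepsilon-\eta}. \tag{3}$$

When $\varepsilon=\eta$, we have $T=1/\varepsilon$. The surviving fractions of planted rows and columns at time $t(s)$ are

$$x=\frac{\varepsilon}{\varepsilon+s},\qquad y=\frac{\eta}{\eta+s}. \tag{4}$$

Since $T\ge1/\omega$ and $T\ge|u-v|/\omega$, we have $u+v=o(T)$ as $\omega\to0$. The next two theorems prove that this picture is correct.

**Theorem 1.** Fix $\theta\in(0,1)$, put $C=26/\theta^2$, and let $\omega$ be small enough in terms of $\theta$. Suppose that $s$ satisfies

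$$(1+\theta)(\Lambda+u+v)\le t(s)\le(1-\theta)T,$$

and that $H(I^*,J^*)\le(1-\theta)xy\,\delta$. Then Algorithm 1 keeps at least $(1-C\omega)xg_0$ planted rows and at least $(1-C\omega)yh_0$ planted columns.

*Proof.* From $\theta/\omega\le T-t(s)\le1/s$ we get $\varepsilon+s,\ \eta+s\le2\omega/\theta$. Put

$$L=24/\theta,\qquad L'=(1+\theta/2)L,\qquad \lambda_k=\delta e^{\Lambda+u+v-kL}.$$

The *round* of a deletion is the least $k\ge1$ such that its level and all earlier levels exceed $\lambda_k$. All these levels exceed $\delta$, so $k\le\lceil(\Lambda+u+v)/L\rceil$. For small $\omega$ this implies $kL'\le t(s)$.

Define $s_k\le s$ by $t(s_k)=kL'$. Let $x_k,y_k$ be given by (4) at $s_k$, and let $b_k=\eta+s_k$. As functions of $t$, the logarithms of $\varepsilon+s$ and $\eta+s$ have derivatives $\eta+s$ and $\varepsilon+s$. Therefore $x_k/x_{k-1}\le e^{-L'b_{k-1}}$ and $b_{k-1}\ge b_ke^{-2L'\omega/\theta}$. For small $\omega$ it follows that

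$$1-x_k/x_{k-1}\ge(1+\theta/8)^2Lb_k. \tag{5}$$

We show by induction that, after every deletion of round $k$,

$$g\ge(1-C\omega)x_kg_0,\qquad h\ge(1-C\omega)y_kh_0. \tag{6}$$

Consider the deletions up to and including a given one. By the induction hypothesis, each starts from a submatrix satisfying (6) for its round. We may assume $C\omega\le\theta/4$. In these submatrices, $a,b\le3\omega/\theta$ and $S^*/(|I||J|)\le(1-\theta/2)\delta$. By (2), $(a+b)\lambda\ge\theta\delta/2$, and so $\lambda\ge\theta^2\delta/(12\omega)$.

Call the deletion of a planted row *late* if it leaves $P<S^*$, and *early* otherwise. By Lemma 2, each late deletion lowers $P$ by at least $yh_0\theta^2\delta/(24\omega)$. All but the first start from $P<S^*$. Since $1\le r=(\varepsilon+s)xg_0$, their number is at most

$$1+\frac{24\omega S^*}{yh_0\theta^2\delta}\le C\omega xg_0. \tag{7}$$

Now count the early deletions in round $k$. Let $\hat g$ be the value of $g$ when the round begins, and put $U=P-S^*$. By (1), $U\le b|I||J|\lambda$. With Lemma 2 and (6), this shows that each early deletion lowers $U$ by at least $\max(U/K,\Delta)$, where

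$$K=(1+\theta/8)b_k\hat g,\qquad \Delta=y_kh_0\lambda_k/2 .$$

Since $b_ky_kh_0=c$, we have $K\Delta\ge c\hat g\lambda_k/2$.

When the round begins, $U\le2c\hat g\lambda_{k-1}\le4e^LK\Delta$. For $k=1$ this follows from $U\le nm\delta e^\Lambda$. For $k>1$ it follows from (1), because the first deletion of the round has level at most $\lambda_{k-1}$. By Lemma 3 and (5), the round has at most

$$K(L+3)=(1+\theta/8)^2Lb_k\hat g\le(1-x_k/x_{k-1})\hat g$$

early deletions.

Combining the rounds, $g$ is at least $x_kg_0$ minus the number of late deletions. By (7), this gives the first half of (6). The second half is symmetric. □

**Theorem 2.** Fix $\theta\in(0,1)$ and let $\omega$ be small enough in terms of $\theta$. Let $r$ and $c$ be even and large enough in terms of $\theta,\varepsilon,\eta$. For each $s\in[0,\infty]$ there is a matrix, with a perfect planted bicluster and all $a_{ij}^2\le\delta e^{t(s)+\theta T}$, on which Algorithm 1 keeps every stray line, at most $xg_0$ planted rows, and at most $yh_0$ planted columns.

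*Proof.* Choose $p>7$ with

$$\frac1{1+\theta/2}+\frac5p+\frac{49}{p^2}<1, \tag{8}$$

and assume $r,c\ge p\max(\varepsilon/\eta,\eta/\varepsilon)$.

*The order of deletion.* Give planted row $i\in\{1,\dots,g_0\}$ the parameter $s_i=r/i-\varepsilon$, and planted column $j\in\{1,\dots,h_0\}$ the parameter $c/j-\eta$. List the lines whose parameters are at most $s$, in increasing order of parameter, breaking ties arbitrarily. At most $xg_0$ planted rows and $yh_0$ planted columns are unlisted. We shall make the algorithm delete exactly the listed lines, in this order.

Suppose a listed line has parameter $s'$, and the submatrix is $N\times M$ when its turn comes. Assign it the level

$$p^2\delta\,e^{(1+\theta/2)(t(s)-t(s'))}\Big(\frac{NM}{rc}\Big)^p. \tag{9}$$

These levels strictly decrease along the list. For row $i$, write $N_i=r+i$, $M_i$, and $\lambda_i$ for the three quantities. The planted columns present at its turn have parameters at least $s_i$, so

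$$M_i/c\le1+1/(\eta+s_i). \tag{10}$$

*The matrix.* Sums over $k\le i$ below run over listed rows. For a listed row $i$, put

$$E_i=\sqrt{\lambda_iM_i/c},\qquad \mu_i=\sum_{k\le i}\frac{E_k}{N_k-1},\qquad w_i=\mu_i+E_i .$$

Let $w$ be zero on all other rows. By induction on $i$, the values of $w$ on the stray rows and the planted rows $1,\dots,i$ have mean $\mu_i$ and sum of squared deviations

$$V_i=\sum_{k\le i}E_k^2\frac{N_k}{N_k-1}.$$

Define a vector $z$ on the columns symmetrically. Let $\tau$ be $+1$ on half of the stray rows, $-1$ on the other half, and $0$ on the planted rows. Define $\sigma$ likewise on the columns. Let $N_e\times M_e$ be the size after all listed lines are deleted, put $\kappa=\sqrt{\delta N_eM_e/(rc)}$, and set

$$A=w\sigma^{\mathsf T}+\tau z^{\mathsf T}+\kappa\,\tau\sigma^{\mathsf T}.$$

This matrix vanishes on the planted bicluster.

*Two estimates.* We claim that

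$$\mu_i\le\frac6pE_i,\qquad \frac{V_i}{N_i}\le\Big(\frac1{1+\theta/2}+\frac5p\Big)\lambda_i. \tag{11}$$

For $k\le i$ we have $M_k\le M_i$ and $\lambda_k\le\lambda_i(N_k/N_i)^p$. For $q\ge1$, comparison with an integral gives

$$\sum_{k\le i}\frac{(N_k/N_i)^q}{N_k-1}\le\frac2q+\frac2{N_i}. \tag{12}$$

Taking $q=p/2$ proves the first estimate. For the second, (10) gives

$$\frac{V_i}{N_i}\le\sum_{k\le i}\frac{\lambda_k}{N_k-1}+\sum_{k\le i}\frac{\lambda_k}{(N_k-1)(\eta+s_k)}.$$

The first sum is at most $4\lambda_i/p$ by (12). In the second sum, the term $k=i$ is at most $\lambda_i(\varepsilon+s_i)/(r(\eta+s_i))\le\lambda_i/p$. For $k<i$ we have

$$\frac1{(N_k-1)(\eta+s_k)}\le\frac{\ln(1+1/k)}{\eta+s_k}\le t(s_k)-t(s_{k+1}),$$

and $\lambda_k\le\lambda_ie^{-(1+\theta/2)(t(s_k)-t(s_i))}$. These terms therefore add up to at most $\lambda_i\int_0^\infty e^{-(1+\theta/2)\xi}d\xi$. This proves (11).

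*The run.* Suppose a proper initial part of the list has been deleted, leaving an $N\times M$ submatrix. Let $\ell$ be the level assigned to the next line, and let $\mu,\nu$ be the current means of $w,z$. The residue matrix is

$$(w-\mu)\sigma^{\mathsf T}+\tau(z-\nu)^{\mathsf T}+\kappa\,\tau\sigma^{\mathsf T},$$

where $w-\mu$ is orthogonal to $\tau$ and $z-\nu$ is orthogonal to $\sigma$.

A planted row $k$ has $d(k)=(c/M)(w_k-\mu)^2$. Let $i$ be the next listed row. Every other planted row present has $0\le w_k<w_i$, and $\mu=\mu_i<E_i$. So row $i$ is the unique worst planted row. Its score is $\lambda_iM_i/M$, which equals $\ell$ if it is the next line and is smaller otherwise. If no listed row remains, then $w=0$ on the submatrix and all planted rows have score zero. The same holds for columns.

A stray column $j$ has

$$d(j)=\frac{\|w-\mu\|^2}N+\frac rN(\kappa\sigma_j-\nu)^2 .$$

Here $\kappa^2\le\ell/p^2$ by (9), and $(r/N)\nu^2\le36\ell/p^2$ by the column version of (11). Thus (11) and (8) give $d(j)<\ell$. Stray rows are symmetric. The next listed line is therefore the unique worst line.

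Next we check the stopping rule. The three terms of the residue matrix are orthogonal, so

$$S=c\|w-\mu\|^2+r\|z-\nu\|^2+\delta N_eM_e .$$

Deleting row $i$ lowers the area by $M_i$ and lowers $S$ by more than $\lambda_iM_i>\delta M_i$. Columns behave in the same way. So $S-\delta NM$ strictly decreases along the list and ends at zero. The algorithm stops exactly at the end of the list.

Finally, $w_i\le2E_i$, and similarly for $z$. By (9), all entries satisfy $a_{ij}^2\le\delta\exp((1+\theta/2)t(s)+O_\theta(u+v))$. This suffices because $u+v=o(T)$. □

For $s=\infty$, the algorithm deletes every planted line and returns exactly the stray rows and columns.

## Multiple Node Deletion

Fix $\alpha>1$ and put $\gamma=\alpha/(\alpha-1)$. By Markov's inequality, a step of Algorithm 2 keeps at least a fraction $1/\gamma$ of the lines of its kind. It does not increase $H$, since it removes only lines with above-average scores.

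**Lemma 4.** Suppose a column step takes $(I,J)$, with score $H$, to $(I,J')$, where $J'$ contains a planted column. Then, for every non-empty $I'\subseteq I$,

$$S(I',J')\le S(I',J'\cap J^*)+4\alpha c|I|H .$$

The transposed statement holds for a row step.

*Proof.* Take $\xi_j$ as in Lemma 1, and let $\bar\xi$ be their mean over $J'\cap J^*$. Then $S(I',J')\le\sum_{j\in J'}\|\xi_j-\bar\xi\|^2$. The planted terms sum to $S(I',J'\cap J^*)$. All surviving columns have $\|\xi_j\|^2\le\alpha|I|H$, so each stray term is at most $4\alpha|I|H$. □

**Theorem 3.** Fix $\theta\in(0,1)$ and let $\omega$ be small enough in terms of $\alpha,\theta$. Suppose that $\Lambda\ln\gamma\le(1-\theta)uv$ and $H(I^*,J^*)\le\varepsilon\eta\delta$. Then Algorithm 2 never switches to Algorithm 1, and its output has $a\le\varepsilon^{\theta/2}$ and $b\le\eta^{\theta/2}$.

*Proof.* We follow $\Phi=\ln(1/a)\ln(1/b)$, which starts at $uv$. Number the row and column steps consecutively, and let $H_k$ be the score before step $k$. Let $k^*$ be the first step after which $\Phi<\theta uv/2$. If there is none, let it be the last step before the algorithm stops or switches.

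Both factors of $\Phi$ are non-increasing. While they are positive and $\Phi\ge\theta uv/2$, we therefore have $a\le\varepsilon^{\theta/2}$ and $b\le\eta^{\theta/2}$. One further step multiplies $a$ or $b$ by at most $\gamma+o(1)$. Thus $a,b=o(1)$ through the end of step $k^*$. Here and below, $o(1)$ refers to $\omega\to0$ and is uniform over the steps.

*The number of steps.* Let row step $k$ and column step $k+1$ take $(I,J)$ to $(I',J')$. We apply Lemma 4 twice and use $S^*\le\delta rc$ to get

$$S(I',J')\le\delta rc+4\alpha r|J|H_k+4\alpha c|I'|H_{k+1}.$$

With $a,b$ evaluated at $(I',J')$, this gives

$$H(I',J')\le(ab+4\alpha\gamma a+4\alpha b)H_k=o(1)H_k .$$

So every iterate deletes something. Every iterate also starts with $H>\delta$, which gives $k^*\le o(1)\Lambda+2=o(uv)$.

*The loss in one step.* Let $1<k<k^*$, so that $H_k>\delta$. Suppose step $k$ is a row step starting from $(I,J)$. The case of a column step is symmetric. Lemma 4, applied to step $k-1$, gives

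$$P\le\delta rc+4\alpha c|I|H_{k-1}\le(1+4\alpha)c|I|H_{k-1}.$$

The rows of $R$ sum to zero, so by the Cauchy–Schwarz inequality the mean $\bar R$ of the planted rows satisfies $\|\bar R\|^2\le a(1+a)|J|H_k$. Each deleted planted row therefore contributes at least $(\sqrt\alpha-o(1))^2|J|H_k\ge|J|H_k$ to $P$. At most $(1+4\alpha)b|I|H_{k-1}/H_k$ planted rows are deleted. Writing $B=\ln(1/b)$, we find that $\Phi$ falls by at most

$$B\cdot\min\big\{\ln\gamma+o(1),\ O(e^{-B}H_{k-1}/H_k)\big\}.$$

If $\ln(H_{k-1}/H_k)\ge B-\sqrt B$, this is at most $(\ln\gamma+o(1))\ln(H_{k-1}/H_k)$. Otherwise it is $O(Be^{-\sqrt B})\le1$.

Steps $1$ and $k^*$ each lower $\Phi$ by $O(u+v)$. The logarithms telescope, so the total fall is at most

$$(\ln\gamma+o(1))\Lambda+k^*+O(u+v)\le(1-\theta+o(1))uv .$$

Hence $\Phi$ never falls below $\theta uv/2$, and the theorem follows. □

**Theorem 4.** Fix $\theta\in(0,1)$ and let $\omega$ be small enough in terms of $\alpha,\theta$. Let $g_0,h_0,r,c$ be even and large enough in terms of $\alpha,\theta,\varepsilon,\eta$. There is a matrix, with a perfect planted bicluster and all $a_{ij}^2\le\delta e^{(1+\theta)uv/\ln\gamma}$, on which the output of Algorithm 2 contains no planted cell.

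*Proof.* The construction will work whether the first step is a row step or a column step. After transposing if necessary, we may therefore assume $u\le v$.

Choose $\zeta>0$ so small that $\zeta<\alpha-1$, $3\zeta<1/\alpha$, and the number $\gamma'=(1/\gamma+3\zeta)^{-1}$ satisfies $\ln\gamma\le(1+\theta/2)\ln\gamma'$.

Put $G_0=\emptyset$, and divide the planted rows into successive groups $G_1,\dots,G_k$ of even sizes. Take each group as large as possible, subject to its being at most a fraction $1/\alpha-2\zeta$ of all rows outside the earlier groups. If $r\ge2/\zeta$, each of $G_1,\dots,G_{k-1}$ reduces the number of remaining rows by a factor of at least $\gamma'$. Hence $k\le u/\ln\gamma'+O(1)$.

Divide the stray columns into groups $C_0,\dots,C_k$ of even sizes at least $\beta m$, where $\beta=\eta/(4k+4)$. Put $e_{k+1}=\delta$ and $e_q=e_{q+1}/(\beta\zeta^2)$.

Choose signs $\tau_i=\pm1$ that sum to zero on each $G_q$ and on the stray rows. Choose signs $\sigma_j=\pm1$ that sum to zero on each $C_q$ and on the planted columns. The entries are as follows.

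- A column $j\in C_q$ has the entries $\tau_i\sigma_j\sqrt{e_q}$ on $G_q$. It has the entries $\tau_i\sigma_j\sqrt{\zeta e_q}$ on the later groups and the stray rows, and zero elsewhere.
- A planted column $j$ has the entry $\sigma_j\sqrt\delta$ on each stray row, and zero on each planted row.

The squared entries are at most $e_0$. Since $k=O(u)$ and $u\le v$,

$$\ln(e_0/\delta)=(k+1)\big(v+\ln(k+1)+O(1)\big)\le(1+o(1))\,uv/\ln\gamma' .$$

This is the required bound on the entries.

We claim that successive steps delete $G_0,C_0,G_1,C_1,\dots,G_k,C_k$. Suppose the groups with index below $q$ are gone, and put $Z=e_q|C_q|/|J|$. Both before and after the removal of $G_q$, all row means and all stray column means are zero. So the residues on $C_q$ are the entries themselves, and every other residue has square at most $e_{q+1}\le\zeta^2Z$.

In the row step, the rows of $G_q$ have $Z\le d\le(1+\zeta^2)Z$. The other rows have $\zeta Z\le d\le(\zeta+\zeta^2)Z$. It follows that $\zeta Z\le H<Z/\alpha$, and exactly $G_q$ is deleted.

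In the column step, $\zeta Z\le H\le2\zeta Z\le2\eta\zeta e_q$. The columns of $C_q$ have $d=\zeta e_q>\alpha H$, and the others have $d\le\zeta^2Z<H$. So exactly $C_q$ is deleted.

Before each of these steps, $H\ge\zeta Z>\delta$. Since $G_0$ is empty, the first row step can be omitted, as we promised. What remains at the end is the stray rows on the planted columns. This submatrix has score zero and is returned. □

## Node Addition

Cheng and Church run Algorithm 3 after deletion, to recover lines that were removed needlessly. It does not affect the two thresholds.

**Theorem 5.** Algorithm 3 adds nothing to the outputs in Theorems 2 and 4.

*Proof.* In Theorem 2, the output has $H=\delta$, and all its row and column means vanish. A deleted row $i$ restricts to $w_i\sigma$. Whether or not it is inverted, its score is $(c/M_e)w_i^2\ge\lambda_i>\delta$. Deleted columns are symmetric.

In Theorem 4, the output has $H=0$, so a line is added only if it fits exactly. A deleted row restricts to zero, while the retained rows equal $\sqrt\delta\,\sigma$. A deleted column restricts to a non-zero multiple of $\tau$, while the retained columns are constant. Neither fits, with either sign. □

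## Random Node Deletion

Both counterexamples arrange for planted lines to be chosen while the stray lines responsible for their scores escape. Sampling takes this control away, at the same $O(nm)$ cost per deletion.

**Algorithm R (Random Node Deletion).**

**Input:** a real matrix $A$ and a threshold $\delta\ge0$.

**Output:** a submatrix $(I,J)$ with $H(I,J)\le\delta$.

**Initialization:** $I=X$ and $J=Y$.

**Iteration:**

1. Compute $H$ and all $d(i)$ and $d(j)$. If $H\le\delta$, return $(I,J)$.
2. Delete one line, chosen among all rows and columns with probability proportional to $d$.

Let $F=|I||J|$. The *margin* $\Gamma=2gh-F$ is the number of planted cells in the submatrix minus the number of its other cells.

**Theorem 6.** The following hold whatever the entries outside the planted bicluster are.

(i) If the planted bicluster is perfect, the expected number of planted cells deleted by Algorithm R is at most the expected number of other cells deleted.

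(ii) Fix $f$, $\rho\ge0$, and $z\in(0,1)$ with $z+\rho\ln(1/z)<2f-1$. Suppose the planted bicluster has at least $fnm$ cells and score at most $\rho\delta$. Then the output has margin at least $znm$ with probability $1-O(1/\min(n,m))$. The implied constant depends only on $f,\rho,z$.

*Proof.* The scores of all lines sum to $W=(|I|+|J|)H$. Given the current submatrix, the expected changes in one deletion are

$$\mathbb E\,\Delta F=-\frac{2FH}W,\qquad \mathbb E\,\Delta(gh)=-\frac{h(|I|H-D_r)+g(|J|H-D_c)}W .$$

Therefore

$$\mathbb E\,\Delta\Gamma=\frac2W\Big[(|I|-g)(|J|-h)H+hD_r+gD_c-ghH\Big]\ge-\frac{2S^*}W. \tag{13}$$

The inequality follows from (2) when $gh>0$, and is immediate when $gh=0$. If $S^*=0$, then $\Gamma$ is a submartingale, which proves (i).

For (ii), we have $S^*\le\rho\delta nm$. The expected increase of $\ln(nm/F)$ in one deletion is at least $2H/W>2\delta/W$. By (13),

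$$\Psi=\Gamma+\rho nm\ln(nm/F)$$

is a submartingale. It starts at or above $(2f-1)nm$. Stop it when the algorithm ends or when $\Gamma<znm$, whichever comes first.

Before each deletion up to that time, $F\ge\Gamma\ge znm$. Since $H>0$, there are at least two rows and two columns, so the deletion removes $q\le F/2$ cells. It changes $\Psi$ by at most $(1+2\rho/z)q$. Each $q$ is at most $\max(n,m)$, and their sum is at most $nm$. Hence the martingale part of the stopped process has variance $O(nm\max(n,m))$.

If the process stops with $\Gamma<znm$, then

$$\Psi\le(z+\rho\ln(1/z))\,nm+O(\max(n,m)).$$

When $\min(n,m)$ is large, the martingale part must then have fallen by a fixed positive multiple of $nm$. Chebyshev's inequality completes the proof. □

For every $f>1/2$, part (ii) applies with some positive $z$ and $\rho$. No algorithm can do the same for $f=1/2$. The upper and lower halves of a matrix may both be perfect biclusters, and an output cannot have a positive margin for both.

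With $\delta=0$, part (i) shows that Algorithm R deletes, in expectation, at most twice the minimum number of cells needed to reach a perfect bicluster. Hochbaum (1998) obtained the factor two for the corresponding edge deletion problem on bicliques, by a different method.

## Results

Table 1 collects the thresholds for a perfect planted bicluster. The first two are asymptotic as $\varepsilon,\eta\to0$. If $\Lambda$ is below such a threshold by a fixed factor, all but a vanishing fraction of the lines in the output are planted. If $\Lambda$ is above it by a fixed factor, there are large matrices whose output contains no planted cell.

| Rule | Breaks down at | Critical $\varepsilon$ when $\varepsilon=\eta$ |
|---|---|---|
| Single | $\Lambda\sim\dfrac{\ln(\varepsilon/\eta)}{\varepsilon-\eta}$ | $(1+o(1))/\Lambda$ |
| Multiple | $\Lambda\sim\dfrac{\ln(1/\varepsilon)\ln(1/\eta)}{\ln\gamma}$ | $e^{-(1+o(1))\sqrt{\Lambda\ln\gamma}}$ |
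| Random | never, while a fixed fraction above $1/2$ of the cells is planted | at least $\sqrt2-1$, for every $\Lambda$ |

Table 1: Breakdown of the three deletion rules. The last row holds with probability tending to one as $n,m\to\infty$.

Theorems 1 and 2 also describe the loss before breakdown. For example, let $\varepsilon=\eta\to0$ with $\varepsilon\Lambda\in(0,1)$ fixed. In the worst case, single node deletion keeps a fraction $1-\varepsilon\Lambda+o(1)$ of the planted rows, and the same fraction of the planted columns.

## Discussion

Single node deletion is governed by the logarithmic mean of the two proportions of corruption. Breaking it requires an initial score exponentially large in the reciprocal of that mean. For log-transformed data of moderate range, Theorem 1 is therefore mainly a reassurance.

Multiple node deletion was introduced to save time, but it is also much less robust. With equal proportions of corruption, a score ratio of $e^{O(\ln^2(1/\varepsilon))}$ already suffices to break it. Our statements concern Algorithm 2 as Cheng and Church define it. Their experiments omit the column steps when there are fewer than 100 conditions.

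All three rules are analyzed through the same observation: whatever part of the score the planted bicluster does not account for must show on the stray lines. A deterministic rule can be steered around those lines again and again, at the price of a fall in the score each time. The random rule meets them often enough that the margin of a perfect bicluster never decreases on average.

The results are worst-case statements about one dominant bicluster, and Theorems 1–4 are asymptotic. They do not cover the small biclusters found after repeated masking. The exact thresholds of the two deterministic rules at fixed $\varepsilon$ and $\eta$ remain open.

## References

Ames, B.P.W., and Vavasis, S.A. 2011. Nuclear norm minimization for the planted clique and biclique problems. *Math. Program.* 129:69-89.

Cheng, Y., and Church, G.M. 2000. Biclustering of expression data. *ISMB 2000*, 93-103.

Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4:233-235.

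Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A., and Stewart, A. 2016. Robust estimators in high dimensions without the computational intractability. *FOCS 2016*, 655-664.

Di Iorio, J., Chiaromonte, F., and Cremona, M.A. 2019. On the bias of H-scores for comparing biclusters, and how to correct it. arXiv:1907.11142.

Donoho, D.L., and Huber, P.J. 1983. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157-184.

Feige, U., and Ron, D. 2010. Finding hidden cliques in linear time. *AofA '10*, 189-204.

Gheissari, R., Jagannath, A., and Xu, Y. 2023. Finding planted cliques using gradient descent. arXiv:2311.07540.

Han, S., Kim, K., and Jung, S. 2024. Robust SVD made easy: a fast and reliable algorithm for large-scale data analysis. arXiv:2402.09754.

Hochbaum, D.S. 1998. Approximating clique and biclique problems. *J. Algorithms* 29:174-200.

Hubert, M. 1997. The breakdown value of the $L_1$ estimator in contingency tables. *Statist. Probab. Lett.* 33:419-425.

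Johnson, D.S. 1974. Approximation algorithms for combinatorial problems. *J. Comput. System Sci.* 9:256-278.

Pitt, L. 1985. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University.

Sun, X., and Nobel, A.B. 2013. On the maximal size of large-average and ANOVA-fit submatrices in a Gaussian random matrix. *Bernoulli* 19:275-294.

Zhu, B., Jiao, J., and Steinhardt, J. 2022. Robust estimation via generalized quasi-gradients. *Information and Inference* 11:581-636.
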